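# Destabilizing Nash Equilibria of Linear Quadratic Tracking Games with Input Memory: A Counterexample for Every Discount Factor Below One and a Sharp Cost Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning methods for tracking control of nonzero-sum games search for a feedback Nash equilibrium and rely on a discount factor $\gamma$ close to one to make the tracking error small. We examine this reasoning for unconstrained linear quadratic games with zero reference. Take any stable, invertible plant with $n$ states and two scalar inputs, each of which can control it, and include the last $2n+4$ inputs in the state. Let the players share their state weights, with a nonzero weight on the plant, and let each weight its own input more than the other player does, however slightly. We prove that for every $\gamma<1$ this fixed game has a linear feedback Nash equilibrium under which the tracking error grows exponentially. The rate can be arbitrarily close to $\gamma^{-1/2}$, the limit imposed by finite cost. We also prove a cost gap for stabilizable games whose stage costs lie within a small relative distance $\delta$ of a common positive definite cost. Every linear equilibrium is either within a factor $1+O(\delta^2)$ of the optimum, and then stabilizing for $\gamma$ near one, or worse by a factor $\Omega(\delta^{-2})$. Our construction attains the order $\delta^{-2}$.

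**Index Terms:** discounted control, feedback Nash equilibrium, nonzero-sum games, spectral factorization, stability.

## I. Introduction

Systems with several actuators can be controlled by assigning each actuator to a player and computing a Nash equilibrium (NE) of the resulting nonzero-sum game (NZSG). Tanzanakis and Lygeros [1] follow this route with a multi-step value iteration algorithm (MSQVI), and apply it to insulin and glucagon delivery. In their games all players track the same reference, and every player penalizes every input. Their Theorem 1 asserts that a positive definite solution of the coupled Bellman equations gives a small tracking error once the discount factor $\gamma$ is close to one. This assertion is what makes an equilibrium solver a tracking controller.

The neighboring results support it. For a single player, stabilizability and detectability conditions yield stability for $\gamma$ near one [2], [3]. In undiscounted linear quadratic (LQ) games with positive definite weights, positive definite solutions of the coupled Riccati equations are stabilizing [4]. The closest work is that of Cavalagli, Bemporad and Zanon [5] on scalar discounted games. They find non-stabilizing equilibria for an unstable plant at small $\gamma$, and give a sufficient stability condition that holds for $\gamma$ near one. Instability at long horizons has been observed for receding-horizon games [6], which use a different solution concept. We know of no earlier LQ game with a stable plant and positive definite weights that has a destabilizing linear feedback NE at every $\gamma<1$.

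We construct such games by placing a finite window of past inputs in the state. That memory creates equilibria is classical. Examples are Başar's informational nonuniqueness [7], [8, Ch. 6] and the continuous reaction functions of Friedman and Samuelson [9]. An LQ game with infinitely many stabilizing feedback equilibria appears in [10]. Here the equilibria must be linear, stationary, optimal from every state and unstable. Moreover, one window length must serve all discount factors and arbitrarily small disagreements.

We obtain three results for unconstrained LQ games with zero reference.

1. **A cost gap.** If the game is stabilizable and the stage costs are within a small relative distance $\delta$ of a common positive definite cost, a near-optimal linear equilibrium exists. No linear equilibrium has an inefficiency between $1+O(\delta^2)$ and $\Omega(\delta^{-2})$. Below the gap, the tracking assertion holds.
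2. **Destabilizing equilibria.** Consider a stable, invertible plant controllable from each of two scalar inputs, with weights that satisfy a frequency-domain disagreement condition. With $2n+2\nu+2$ stored inputs, linear equilibria approximate any $\nu$ prescribed closed-loop poles, closed under conjugation, in $|\lambda|<\gamma^{-1/2}$. Their cost is $O(\delta^{-2})$, so the upper end of the gap has the right order.
3. **The dual-hormone weights.** The condition covers the weights used in [1] on every such plant that is observable from the glucose output, for all but finitely many $\gamma$.

The standing assumption of [1] asks for compact sets and for input gains that vanish at the origin, which excludes linear plants. Our examples therefore show that its tracking assertion cannot be extended to LQ games without a further hypothesis, and the first result supplies one.

Section II fixes the setting, and Sections III and IV state the two theorems. Section V describes the construction, Section VI treats the dual-hormone weights, and Section VII concludes. The longer proofs are in the appendices.

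**Notation.** The unit vectors of $\mathbb R^2$ are $e_1,e_2$. The spectral radius is $\rho(\cdot)$, and a matrix is Schur if $\rho<1$. The closed unit disc is $\mathbb D$. For a real rational matrix $f$ we put $f^*(z)=f(1/z)^T$, and $f[j]$ denotes the coefficient of $z^j$. A scalar Laurent polynomial $L$ is symmetric if $L^*=L$.

By the Fejér–Riesz theorem, a symmetric $L$ that is positive on the unit circle is a positive multiple of $s^*s$ for a unique real polynomial $s$ with $s(0)=1$ and no zeros in $\mathbb D$. This *spectral factor* has the same degree as $L$. It depends smoothly on $L$, because $\log s$ is the part of the Fourier series of $\log L$ with positive exponents.

## II. Problem Statement

Consider $N$ players with joint input $u=(u_1,\dots,u_N)$ and dynamics

$$X_{k+1}=\mathcal AX_k+\mathcal Bu_k. \tag{1}$$

The reference is zero, so $X$ is the tracking error and no input is needed to hold the reference. Player $i$ minimizes $\sum_{k\ge0}\gamma^kl_i(X_k,u_k)$, where $\gamma\in(0,1]$ and

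$$l_i(X,u)=X^T\mathcal S_iX+u^TR_iu,\qquad \mathcal S_i\succeq0,\quad R_i=\operatorname{diag}(R_{i1},\dots,R_{iN})\succ0. \tag{2}$$

Throughout, either $\mathcal A$ is Schur or every $\mathcal S_i$ is positive definite. For a gain $K$ write $F=\mathcal A+\mathcal BK$, and call $K$ *admissible* if $\sqrt\gamma F$ is Schur.

**Definition 1.** An admissible $K$ is a *linear equilibrium* if, from every initial state, no player can lower its cost by using another input sequence while the other players keep their feedback laws.

For admissible $K$, let $X^TP_iX$ be the cost of player $i$, and put

$$M_i=R_i+\gamma\mathcal B^TP_i\mathcal B,\qquad E_i=R_iK+\gamma\mathcal B^TP_iF.$$

We use the standard first-order characterization.

**Lemma 1.** An admissible $K$ is a linear equilibrium if and only if, for every $i$, the $i$th block row of $E_i$ vanishes.

*Proof.* Write $u_k=KX_k+w_k$. If the cost is finite, then $\gamma^{k/2}u_k$ and $\gamma^{k/2}X_k$ are square summable. Telescoping gives

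$$\sum_k\gamma^kl_i(X_k,u_k)=X_0^TP_iX_0+\sum_k\gamma^k\big(w_k^TM_iw_k+2w_k^TE_iX_k\big). \tag{3}$$

A deviation of player $i$ affects only block $i$ of $w_k$. Sufficiency follows from $M_i\succ0$, and necessity from deviations at $k=0$. ∎

*Remark 1.* By Lemma 1, the Q-functions of a linear equilibrium solve the coupled Bellman equations [1, (11)–(12)]. They are positive definite when all $\mathcal S_i\succ0$, and they satisfy the initialization condition [1, (17)] with equality. Started from these Q-functions and policies, MSQVI returns them unchanged, whatever its horizon.

## III. A Cost Gap for Nearly Aligned NZSGs

Let $(\mathcal A,\mathcal B)$ be stabilizable, and let $l$ be a positive definite stage cost of the form (2). Denote by $V$ its optimal discounted cost under joint control, and by $J^K$ its discounted cost under an admissible $K$. The *inefficiency* of $K$ is

$$t(K)=\max_{X\ne0}J^K(X)/V(X)\ge1.$$

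The undiscounted optimal cost dominates $V$. Hence there is $C\ge1$, independent of $\gamma$, with

$$l(X,u)+\gamma V(\mathcal AX+\mathcal Bu)\le C\,l(X,u). \tag{4}$$

It follows that $J^K(X)\le Ct(K)\,l(X,KX)$. Since $\gamma J^K(FX)=J^K(X)-l(X,KX)$, every admissible $K$ satisfies

$$\gamma\rho(F)^2\le1-\frac1{Ct(K)}. \tag{5}$$

**Theorem 1.** In this setting, suppose that $|l_i-l|\le\delta l$ for all $i$ and that $\beta:=NC^2\delta^2<1/4$. Then, for every $\gamma\in(0,1]$:

1. Every linear equilibrium satisfies $t(K)\le1+4\beta$ or $t(K)>1/(2\beta)$. If $\delta=0$, only the first case occurs.
2. A linear equilibrium with $t(K)\le1+4\beta$ exists.
3. If $\gamma>1-1/(2C)$, every linear equilibrium with $t(K)\le1/(2\beta)$ is stabilizing.

*Proof.* See Appendix I. ∎

The coupling through the dynamics need not be weak. Condition (4), and its use to obtain a decrease in one Bellman step, come from the relaxed dynamic programming of Lincoln and Rantzer [11].

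## IV. Destabilizing Equilibria of NZSGs with Input Memory

We now take two players with scalar inputs and a plant

$$x_{k+1}=Ax_k+b_1u_{1k}+b_2u_{2k},\qquad x_k\in\mathbb R^n,\quad n\ge1.$$

**Assumption 1.** The matrix $A$ is invertible and Schur. The pairs $(A,b_1)$ and $(A,b_2)$ are controllable.

The state of the game is $X_k=(x_k,u_{k-1},\dots,u_{k-h})$. It obeys (1) with $\mathcal A$ Schur, so zero input already gives asymptotic tracking. Every state can be reached from zero in $n+h$ steps: use $n$ steps to set $x$, then apply the desired history. Thus $(\mathcal A,\mathcal B)$ is controllable.

The stage costs are

$$l_i=x_k^TS_ix_k+\sigma_i\sum_{j=1}^h|u_{k-j}|^2+u_k^TR_iu_k,\qquad S_i\succeq0,\quad\sigma_i\ge0.$$

Put $l=(l_1+l_2)/2$ and $S=(S_1+S_2)/2$. For $\delta\in[0,1]$, let $\Gamma_\delta$ be the game with stage costs $l+\delta(l_i-l)$. These differ from $l$ by at most $\delta l$. The original game is $\Gamma_1$, and in $\Gamma_0$ the players agree.

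To state the disagreement condition, fix $\gamma\in(0,1)$ and define

$$a(z)=\det(I-z\sqrt\gamma A),\qquad G(z)=z\sqrt\gamma\,(I-z\sqrt\gamma A)^{-1}[b_1\ b_2],$$

$$\Phi_i=R_i+\sigma_i(\gamma+\dots+\gamma^h)I+G^*S_iG,\qquad \Phi=\frac{\Phi_1+\Phi_2}2,\qquad\Delta=\frac{\Phi_1-\Phi_2}2.$$

The corresponding matrices for $\Gamma_\delta$ are $\Phi_1^\delta=\Phi+\delta\Delta$ and $\Phi_2^\delta=\Phi-\delta\Delta$. Since $G(0)=0$ and $G$ is bounded at infinity, each of these matrices takes the same diagonal value at $0$ and at $\infty$.

Let $\mathcal M$ be the set of $f\in\mathbb R^2[z]$ for which $Gf$ is a polynomial. Its elements describe finite input sequences that take the plant from rest to rest. For $f\in\mathcal M$, the function $\Delta f$ is analytic outside $\mathbb D$.

**Assumption 2.**

(a) $\det\Delta(z)<0$ for $|z|=1$ and for $z=0$.

(b) For every $\zeta\notin\mathbb D$, some $f\in\mathcal M$ has $(\Delta f)(\zeta)\ne0$.

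On the circle, part (a) says that at every frequency each player minds some input direction more than the other does. Part (b) is a nondegeneracy condition.

**Theorem 2.** Let Assumptions 1 and 2 hold for a given $\gamma\in(0,1)$, and let $h\ge2n+2\nu+2$ with $\nu\ge1$. Let $\{\lambda_1,\dots,\lambda_\nu\}$ be closed under conjugation, with $|\lambda_j|<\gamma^{-1/2}$, and let $\varepsilon>0$. There is a constant $\Lambda$ such that, for every $\delta\in(0,1]$, the game $\Gamma_\delta$ has a linear equilibrium $K$ with the following properties.

1. The matrix $F$ has an eigenvalue within $\varepsilon$ of each $\lambda_j$.
2. If $S\ne0$, then from a zero input history and every $x_0$ outside a proper subspace,
$$\limsup_{k\to\infty}|Sx_k|^{1/k}\ge\max_j|\lambda_j|-\varepsilon.$$
3. $J^K(X)\le\Lambda\delta^{-2}|X|^2$ for all $X$, where $J^K$ is the discounted cost for $l$.

*Proof.* See Section V and Appendices II–IV. ∎

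**Corollary 1.** Let Assumption 1 hold and let $h\ge2n+4$. Suppose that

$$S_1=S_2\ne0,\qquad\sigma_1=\sigma_2,\qquad(R_{11}-R_{21})(R_{22}-R_{12})>0.$$

For every $\gamma\in(0,1)$ and every $r<\gamma^{-1/2}$, there is a linear equilibrium with $\limsup_k|Sx_k|^{1/k}>r$ from a zero input history and almost every $x_0$.

*Proof.* Here $\Delta=(R_1-R_2)/2$ is constant with negative determinant. The set $\mathcal M$ contains a vector whose second entry is $1$, by (6) below. So Assumption 2 holds for every $\gamma$. Apply Theorem 2 with $\nu=1$ and $\delta=1$. ∎

**Corollary 2.** In Corollary 1, suppose also that $S_1\succ0$ and $\sigma_1>0$, and fix $\gamma\in(1-1/(2C),1)$. Then

$$\inf\{t(K):K\text{ is a non-stabilizing linear equilibrium of }\Gamma_\delta\}=\Theta(\delta^{-2})\qquad(\delta\to0).$$

The supremum of $t(K)$ over all linear equilibria equals $1$ for $\delta=0$ and is infinite for every $\delta\in(0,1]$.

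*Proof.* Theorem 1 gives the lower bound and the case $\delta=0$. Theorem 2 with $1+\varepsilon<\lambda_1<\gamma^{-1/2}$ gives the upper bound. Letting $\lambda_1\to\gamma^{-1/2}$ and $\varepsilon\to0$ forces $t(K)\to\infty$ by (5). ∎

*Remark 2.* Corollary 1 allows $b_1,b_2$ and the ratios $R_{12}/R_{22}$ and $R_{21}/R_{11}$ to be arbitrarily small. The destabilizing equilibria therefore also occur under the weak coupling conditions of [1, Theorem 2].

## V. A Polynomial Construction of Equilibria

We use polynomial equations and spectral factorization, the classical tools of [12]. Assumptions 1 and 2 are in force, and $h\ge2n+4$. Put $m=n+h$ and $d=m-2$, and let $\mathcal M_j$ consist of the elements of $\mathcal M$ of degree at most $j$.

### A. Rest-to-rest inputs

Let $Z=(\sqrt\gamma A)^{-1}$. By controllability, $b_2=g(Z)b_1$ for a real polynomial $g$ of degree below $n$. For every polynomial $q$, the matrix $(zI-Z)^{-1}(q(z)I-q(Z))$ is polynomial. Hence $Gf$ is polynomial exactly when $(f_1+gf_2)(Z)b_1=0$. The vector $b_1$ is cyclic for $Z$, whose characteristic polynomial is proportional to $a$. Therefore

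$$\mathcal M=\{f:\ a\text{ divides }f_1+gf_2\},\quad\text{with generators }(a,0)^T\text{ and }(-g,1)^T. \tag{6}$$

We record four consequences.

**(F1)** For $j\ge n$, $\dim\mathcal M_j=2j+2-n$. Each of the maps $f\mapsto f[0]$ and $f\mapsto f[j]$ takes $\mathcal M_j$ onto $\mathbb R^2$, as multiples of $a$ show.

**(F2)** For $f\in\mathcal M_j$ and $f'\in\mathcal M_{j'}$, the quotient $f\wedge f':=\det[f\ f']/a$ is a polynomial of degree at most $j+j'-n$.

**(F3)** For such $f,f'$, the Laurent polynomial $f^*\Phi_i^\delta f'$ has exponents in $[-j,j']$. Its coefficient of $z^{j'}$ is $f[0]^T\Phi_i^\delta(0)f'[j']$. The reason is that $Gf$ has exponents in $[1,j]$. The same statements hold for $\Delta$.

**(F4)** For $f\in\mathcal M$, there is a unique row vector $\kappa(f)$ such that $(f_2,-f_1)/a+\kappa(f)G$ is polynomial. The map $\kappa$ is linear, and $\kappa(f)=0$ exactly when $a$ divides $f$.

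To see (F4), note that $\kappa\mapsto a\kappa Ge_1\bmod a$ is injective by controllability, and hence bijective. This determines $\kappa(f)$ from the first entry. Up to a polynomial, the second entry is $g$ times the first, by (6).

### B. An equilibrium criterion

Write $\hat y(z)=\sum_{k\ge0}\gamma^{k/2}y_kz^k$. Consider the law

$$u_k=K_xx_k+\sum_{j=1}^hK_ju_{k-j}+w_k.$$

From a zero input history,

$$\hat x=(I-z\sqrt\gamma A)^{-1}x_0+G\hat u,\qquad D\hat u=K_x(I-z\sqrt\gamma A)^{-1}x_0+\hat w, \tag{7}$$

where $D=I-K_xG-\sum_j\gamma^{j/2}K_jz^j$. The matrix determinant lemma gives $\det(I-z\sqrt\gamma F)=a\det D$. If also $x_0=0$, the cost of player $i$ is the mean of $\hat u^*\Phi_i^\delta\hat u$ over the unit circle.

**Proposition 1.** Let $\eta_1,\eta_2\in\mathcal M_m$ satisfy $\eta_i(0)=e_i$. Put $U=[\eta_1\ \eta_2]$ and $s=\eta_1\wedge\eta_2$. Suppose that, for $i=1,2$,

1. $s$ is the spectral factor of $\eta_i^*\Phi_i^\delta\eta_i$;
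2. the vector polynomial $z^m\eta_i(1/z)$ does not vanish in $\mathbb D$.

Then $\Gamma_\delta$ has a linear equilibrium with

$$D^{-1}=U/s,\qquad\det(I-z\sqrt\gamma F)=s,\qquad UK_x=\eta_1\kappa(\eta_2)-\eta_2\kappa(\eta_1). \tag{8}$$

*Proof.* Let $K_x$ have rows $\kappa(\eta_2)$ and $-\kappa(\eta_1)$. By (F4), $\operatorname{adj}(U)/a+K_xG$ is a polynomial. It has degree at most $h$ and equals $I$ at zero. We can therefore choose $K_1,\dots,K_h$ so that $D=\operatorname{adj}(U)/a$. This gives (8), and $K$ is admissible.

Fix $i$, let $j$ be the other player, and write $\eta_i^*\Phi_i^\delta\eta_i=c_is^*s$. We first show that $y=\eta_j^*\Phi_i^\delta\eta_i/s^*$ has no pole in $\mathbb D$. For $\{r,r'\}=\{1,2\}$,

$$(e_r^T\eta_i)\eta_j-(e_r^T\eta_j)\eta_i=\pm as\,e_{r'}.$$

Apply $*$ and multiply on the right by $z^m\Phi_i^\delta\eta_i/s^*$ to obtain

$$z^m(e_r^T\eta_i)^*\,y=c_iz^m(e_r^T\eta_j)^*s\pm z^ma^*e_{r'}^T\Phi_i^\delta\eta_i.$$

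The right side is a polynomial, because $G\eta_i$ is a polynomial and $aG$ is a polynomial of degree at most $n$. By condition 2, at each point of $\mathbb D$ the factor multiplying $y$ is nonzero for some $r$. So $y$ has no pole there.

Column $i$ of $T_i=(U/s)^*\Phi_i^\delta(U/s)$ has entries $c_i$ and $y/s$, and is therefore analytic on $\mathbb D$. Since $T_i^*=T_i$, its Fourier coefficients satisfy $e_i^TT_i[k]=0$ for $k\ge1$.

For $X_0=0$ and finitely supported $w$, the cost of player $i$ is the mean of $\hat w^*T_i\hat w$. Comparison with (3) gives

$$T_i[k]=\gamma^{k/2}E_iF^{k-1}\mathcal B,\qquad k\ge1.$$

Controllability now yields $e_i^TE_i=0$, and Lemma 1 applies. ∎

### C. Seeds and their deformation

We build $\eta_1,\eta_2$ from one input sequence that costs the players the same at every frequency.

**Definition 2.** A *seed* is a vector $p\in\mathcal M_d$ with the following properties.

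- **(S1)** Its entries are coprime, $p[d]\ne0$, and both entries of $p[0]$ are nonzero.
- **(S2)** $p^*\Delta p=0$.
- **(S3)** The map $f\mapsto p^*\Delta f+f^*\Delta p$ takes $\mathcal M_d$ onto the symmetric Laurent polynomials of degree at most $d$.

By (S1), $p^*\Phi p$ is positive on the circle. Let $s_p$ be its spectral factor.

**Proposition 2.** Let $h\ge2n+2\nu+2$, and let $\{z_1,\dots,z_\nu\}\subset\mathbb C\setminus\mathbb D$ be closed under conjugation. There are seeds $p$ for which $s_p$ has a zero arbitrarily close to each $z_j$.

*Proof.* See Appendix II. ∎

**Proposition 3.** Let $p$ be a seed. Let $\mathcal O$ be a neighborhood of $(zp,p,s_p)$ in $\mathcal M_m\times\mathcal M_{m-1}\times\mathbb R[z]_{\le m}$. There is $c>0$ such that, for every $\delta\in(0,1]$, some $(\xi,\pi,s)\in\mathcal O$ and $\tau\ge c\delta$ make

$$\eta_1=\frac{\xi}{\tau v_1},\qquad\eta_2=\frac{\tau\pi-\xi}{\tau v_2},\qquad v=\pi[0], \tag{9}$$

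satisfy the hypotheses of Proposition 1, with $\eta_1\wedge\eta_2=s$.

*Proof.* See Appendix III. ∎

*Remark 3.* The response to a unit deviation of player $i$ is $\eta_i/s$. By (9), either player's deviation triggers nearly the same sequence $zp/s_p$, with a large amplitude proportional to $1/\tau$. The construction takes $\tau$ proportional to $\delta$, which explains the cost $\delta^{-2}$.

## VI. An Application to Dual-Hormone Weights

Let $c^Tx$ be the deviation of glucose from its set point in a linear model, and let $u_1,u_2$ be signed insulin and glucagon inputs. The weights of [1, Section VI] give

$$l_1=(c^Tx)^2+100u_1^2+100u_2^2,\qquad l_2=10^{-3}(c^Tx)^2+100u_1^2+300u_2^2. \tag{10}$$

**Proposition 4.** Let Assumption 1 hold, let $(c^T,A)$ be observable, and let $h\ge2n+4$. For all but at most $n-1$ values of $\gamma\in(0,1)$, the game (10) has a linear equilibrium under which $c^Tx_k$ is unbounded from a zero input history and almost every $x_0$.

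*Proof.* Put $G_j=c^TGe_j$. The function $c^T(\lambda I-A)^{-1}b_1$ has at most $n-1$ zeros. Excluding at most $n-1$ values of $\gamma$ therefore ensures that $G_1$ has no zero on the unit circle.

Multiply $l_2$ by $\chi>0$, which leaves the equilibria unchanged. On the circle,

$$\det(2\Delta)=10^4(1-\chi)(1-3\chi)+100\Big(1-\frac{\chi}{1000}\Big)\Big((1-3\chi)|G_1|^2+(1-\chi)|G_2|^2\Big).$$

This is negative at $\chi=1$, and hence for $\chi$ slightly below $1$. For such $\chi$ we also have $\det(2\Delta(0))=10^4(1-\chi)(1-3\chi)<0$. This proves Assumption 2(a).

For $\zeta\notin\mathbb D$, the value $(\Delta f)(\zeta)$ is a linear function of $(f(\zeta),(c^TGf)(\zeta))\in\mathbb C^3$. That function has a one-dimensional kernel, since $\Delta(0)$ is invertible. The generators in (6) give the vector $(a(\zeta),0,(aG_1)(\zeta))$ and a vector with second entry $1$. The first is nonzero because $(A,b_1,c^T)$ is minimal. The two vectors are thus independent and cannot both lie in the kernel. So Assumption 2(b) holds, and Theorem 2 applies. ∎

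For example, the plant $x_{k+1}=\tfrac12x_k-u_{1k}+u_{2k}$ with $c=1$ and six stored inputs has such equilibria for every $\gamma<1$. At the value $\gamma=0.95$ used in [1], their growth rate can approach $0.95^{-1/2}\approx1.026$ per step.

*Remark 4.* Proposition 4 does not contradict the simulations in [1], which use a nonlinear simulator and a state without input history. It shows that, with these weights, solving the coupled Bellman equations does not by itself certify tracking.

## VII. Conclusion

In LQ games with input memory, a stable plant, a common reference and almost identical weights do not ensure that linear equilibria are stabilizing for $\gamma$ near one. For the games of Corollary 1, the bound $\rho(F)<\gamma^{-1/2}$ cannot be improved at any $\gamma<1$. For nearly aligned positive definite costs, stability at $\gamma$ near one is restored by bounding the inefficiency by a small multiple of $\delta^{-2}$, and this order is the largest possible.

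The destabilizing equilibria are fixed points of MSQVI. We have not shown that they attract it. We also leave open the shortest memory that supports them and the effect of input constraints.

## Appendix I. Proof of Theorem 1

*A one-step estimate.* Let $t\ge1$, and let $J,J_1,\dots,J_N$ be quadratic forms with

$$0\le J\le tV,\qquad|J_i-J|\le\delta J. \tag{11}$$

Put $Q=l+\gamma J(\mathcal AX+\mathcal Bu)$. Define $Q_i$ in the same way from $(l_i,J_i)$, and $Q^{\rm opt}$ from $(l,V)$. Then $|Q_i-Q|\le\delta Q$ and $l\le Q\le tQ^{\rm opt}-(t-1)l$. By (4),

$$Q\le tCl,\qquad\min_uQ(X,u)\le\Big(t-\frac{t-1}C\Big)V(X).$$

Write $Q\langle\cdot,\cdot\rangle$ for the bilinear form of $Q$. Call $y=(X,u)$ *stationary* if $Q_i\langle y,w_i\rangle=0$ for every $i$ and every $w_i$ supported on the input of player $i$. In that case

$$|Q\langle y,w_i\rangle|=|(Q-Q_i)\langle y,w_i\rangle|\le\delta\sqrt{Q(y)Q(w_i)}.$$

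For $w=\sum_iw_i$, the block diagonal form of $l$ gives $\sum_iQ(w_i)\le tCl(w)\le tCQ(w)$. By Cauchy–Schwarz,

$$Q\langle y,w\rangle^2\le NCt\delta^2Q(y)Q(w). \tag{12}$$

Consequently $Q(y+w)\ge(1-NCt\delta^2)Q(y)$ for all such $w$. Minimizing over $w$ gives

$$(1-NCt\delta^2)\,Q(y)\le\Big(t-\frac{t-1}C\Big)V(X). \tag{13}$$

1) For a linear equilibrium, (11) holds with $J=J^K$, the players' costs $J_i$, and $t=t(K)$. Each $y=(X,KX)$ is stationary and has $Q(y)=J(X)$. At a state with $J(X)=tV(X)>0$, inequality (13) reduces to

$$t-1\le\beta t^2.$$

If $t\le2$, this gives $t\le1+4\beta$. If $t>2$, it gives $t/2<\beta t^2$.

2) The tuples satisfying (11) with $t=2$ form a nonempty compact convex set. Since $2NC\delta^2<1/(2C)<1$, inequality (12) with $w=y$ shows that the only stationary point with $X=0$ is zero. The stationarity equations therefore have a unique solution $u=KX$, which depends continuously on the tuple.

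Map the tuple to the forms $Q(X,KX)$ and $Q_i(X,KX)$. By (13), these again satisfy (11) with $t=2$. Brouwer's theorem gives a fixed point, at which

$$J(X)=l(X,KX)+\gamma J(FX).$$

Thus $K$ is admissible, and the fixed forms are its costs. By Lemma 1 it is a linear equilibrium. Since $t(K)\le2<1/(2\beta)$, part 1 gives $t(K)\le1+4\beta$.

3) By part 1, $t(K)\le2$. Apply (5). ∎

## Appendix II. Proof of Proposition 2

*Step 1: a linear family satisfying (S2).* Let $Y_0$ be the matrix of the two generators in (6). The Laurent polynomial $-a^*a\det\Delta=-\det(Y_0^*\Delta Y_0)$ is positive on the circle. It has degree exactly $n$, because $\det\Delta(\infty)\ne0$. Hence

$$-a^*a\det\Delta=\varphi^*\varphi$$

for a real polynomial $\varphi$ of degree $n$ without zeros in $\mathbb D$.

Put $\varphi^\sharp=z^n\varphi^*$, $d_0=d-n\ge2n+2\nu$, and $\Omega=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. For $f\in\mathcal M_{d_0}$ define

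$$\tilde f=z^{d_0}a\,\Omega\Delta^Tf(1/z),\qquad p_f=\varphi^\sharp f+\tilde f.$$

We have $\tilde f^T\Omega=z^{d_0}af^*\Delta$. For $f'\in\mathcal M$, it follows from (F3) that $\det[\tilde f\ f']/a=z^{d_0}f^*\Delta f'$ is a polynomial. Taking the two generators for $f'$ shows that $\tilde f\in\mathcal M$. Its growth at infinity then gives $p_f\in\mathcal M_d$.

Using $\Delta(1/z)=\Delta(z)^T$ and $\Delta^T\Omega^T\Delta=-(\det\Delta)\Omega$, we find

$$z^d(\varphi^\sharp f)^*\Delta=\frac\varphi a\,\tilde f^T\Omega,\qquad z^d\tilde f^*\Delta=\frac\varphi a\,(\varphi^\sharp f)^T\Omega.$$

Adding these identities yields

$$z^dp_f^*\Delta f'=\varphi\cdot(p_f\wedge f'),\qquad f'\in\mathcal M. \tag{14}$$

The choice $f'=p_f$ proves (S2).

*Step 2: for $p_f$, (S1) implies (S3).* Under (S1), the kernel of $f'\mapsto p_f\wedge f'$ on $\mathcal M_d$ is $\mathbb Rp_f$. By (F1) and (F2), its image consists of all polynomials $q$ of degree at most $2d-n$. Put $q^\sharp=z^{2d-n}q^*$. By (14), it suffices to write every polynomial $w$ with $w=z^{2d}w^*$ as $\varphi q+\varphi^\sharp q^\sharp$.

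The polynomials $\varphi$ and $\varphi^\sharp$ are coprime. Bézout's identity gives $w=\varphi q_1+\varphi^\sharp q_2$ with $\deg q_1,\deg q_2\le2d-n$. Then $q=(q_1+q_2^\sharp)/2$ is a solution.

*Step 3: (S1) holds for a dense set of $f$.* Extend $f\mapsto p_f$ linearly to the complexification of $\mathcal M_{d_0}$. For $f=ac$ with $c\in\mathbb C^2$,

$$p_f[0]=\varphi[n]c,\qquad p_f[d]=a[n]\Omega\Delta(0)c.$$

Both coefficient maps are therefore onto $\mathbb C^2$.

Next consider evaluation at a point $\zeta\notin\{0,1,-1\}$ with $a(\zeta)\varphi^\sharp(\zeta)\ne0$. Take $f=a(z)(z-1/\zeta)c$. Since $aa^*\Delta$ is a Laurent polynomial, $\tilde f(\zeta)=0$. Hence $f\mapsto p_f(\zeta)$ is onto $\mathbb C^2$.

At each of the finitely many remaining nonzero points, evaluation is a nonzero map:

- If $\zeta=\pm1$, take $f=ac$. Then $p_f(\zeta)=a(\zeta)\big(\varphi^\sharp(\zeta)I+\zeta^{d_0}a(\zeta)\Omega\Delta(\zeta)\big)c$. The matrix has nonzero trace, because $\Delta(\zeta)$ is symmetric.
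- If $a(\zeta)=0$, take $f=z^na^*\cdot(-g,1)^T$, which has degree below $2n$. Then $f(1/z)$ vanishes at $\zeta$ and $a\Delta$ is analytic there, so $\tilde f(\zeta)=0$. Also $\varphi^\sharp(\zeta)f(\zeta)\ne0$, since $|\zeta|>1$.
- If $\varphi^\sharp(\zeta)=0$, then $p_f(\zeta)=\zeta^{d_0}a(\zeta)\Omega\,(\Delta f)(1/\zeta)$. By Assumption 2(b), this is nonzero for one of the generators.

Away from these points, the equation $p_f(\zeta)=0$ imposes two independent linear conditions on $f$ and depends on one parameter $\zeta$. Thus all $f$ that violate (S1) lie in a proper complex algebraic subset. The real points outside that subset are dense in $\mathcal M_{d_0}$.

*Step 4: placing zeros.* Let $q_0=\prod_j(1-z/z_j)(z-1/z_j)$. This real polynomial satisfies $q_0=z^{2\nu}q_0^*$. Apply the construction with $d_0-2\nu\ge2n$ in place of $d_0$, and choose $f^\circ$ whose image $p^\circ$ is nonzero. For $f=q_0f^\circ$ we have $p_f=q_0p^\circ$. So $z^dp_f^*\Phi p_f$ is a nonzero polynomial that vanishes at every $z_j$.

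By Steps 1–3, an arbitrarily small perturbation of $f$ gives a seed $p$. By Hurwitz's theorem, $p^*\Phi p$ has a zero near each $z_j$. These zeros lie outside $\mathbb D$, so they belong to $s_p$. ∎

## Appendix III. Proof of Proposition 3

*Step 1: the equations.* Fix $\delta_0\in[0,1]$. The parameters are $(\theta,\delta)$ near $(0,\delta_0)$, and the unknowns are $(\xi,\pi)\in\mathcal M_m\times\mathcal M_{m-1}$ near $(zp,p)$. Write $\Phi_i^\delta(0)=\operatorname{diag}(r_{i1},r_{i2})$, and set

$$\tau=\theta\delta,\qquad\xi'=\xi-\tau\pi,\qquad v=\pi[0],\qquad\omega=(r_{11}v_1,\ r_{22}v_2)^T.$$

Let $s$ be the spectral factor of $\xi^*\Phi_1^\delta\xi$. It is smooth in $(\xi,\delta)$, and by (S2) it equals $s_p$ when $\xi=zp$. Define

$$L=2\xi^*\Delta\xi+\theta\big(\pi^*\Phi_2^\delta\xi+\xi^*\Phi_2^\delta\pi\big)-\theta\tau\,\pi^*\Phi_2^\delta\pi,\qquad W=\xi\wedge\pi-\tau v_1v_2s.$$

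The Laurent polynomial $L$ is symmetric, has degree at most $m$, and satisfies

$$\delta L=\xi^*\Phi_1^\delta\xi-\xi'^*\Phi_2^\delta\xi'. \tag{15}$$

We impose

$$\xi[0]=\tau v_1e_1,\qquad\omega^T\xi[m]=0,\qquad L[j]=0\quad(0\le j\le m-1), \tag{16}$$

$$\omega^T\pi[m-1]=0,\qquad W[j]=0\quad(1\le j\le2m-2-n). \tag{17}$$

At $\theta=0$, the base point $(zp,p)$ solves these equations.

*Step 2: the derivative at the base point is onto.* The diagonal entries of $\Delta(0)$ have opposite signs, and $v_1v_2\ne0$. So $\omega$ and $\Delta(0)v$ are independent. The top coefficient of (S2) gives $v^T\Delta(0)p[d]=0$. Since $p[d]\ne0$,

$$\omega^Tp[d]\ne0. \tag{18}$$

Let $(\dot\xi,\dot\pi)$ be a variation. The linearization of (16) involves only $\dot\xi$. By (F1), $\dot\xi[0]$ can be prescribed. For $\dot\xi=zf$ with $f\in\mathcal M_{d+1}$, the remaining components are

$$\omega^Tf[d+1],\qquad2(p^*\Delta f+f^*\Delta p)[j]\quad(0\le j\le d+1).$$

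The component with $j=d+1$ is $2v^T\Delta(0)f[d+1]$. It and the first component can be prescribed through $f[d+1]$. Adding an element of $\mathcal M_d$ leaves these two unchanged and prescribes all the others, by (S3). So this block is onto.

With $\dot\xi=0$, the linearization of (17) is

$$\dot\pi\mapsto\big(\omega^T\dot\pi[m-1],\ z\,(p\wedge\dot\pi)\big).$$

It maps a space of dimension $2m-n$ into one of dimension $2m-1-n$. If $p\wedge\dot\pi=0$, then $\dot\pi=(c_0+c_1z)p$ by (S1). The first component then vanishes only if $c_1=0$, by (18). The kernel has dimension one, so this block is also onto.

The full derivative is block triangular, and hence onto. The implicit function theorem gives solutions of (16)–(17) for $(\theta,\delta)$ near $(0,\delta_0)$. They tend to the base point as $(\theta,\delta)\to(0,\delta_0)$.

*Step 3: the omitted coefficients vanish.* Let $\theta,\delta>0$. We have $\xi'[0]=-\tau v_2e_2$ and $\xi'[m]=\xi[m]$. By (15) and (F3),

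$$\delta L[m]=\tau\,\omega^T\xi[m]=0.$$

Thus $L=0$.

Also $W[0]=0$ by (16). Since $\deg s\le m\le2m-2-n$, the only other coefficient of $W$ not covered by (17) is

$$W[2m-1-n]=\det\big[\xi[m]\ \ \pi[m-1]\big]/a[n].$$

It vanishes because both columns are orthogonal to $\omega\ne0$. Thus $W=0$.

The vectors (9) therefore satisfy $\eta_i(0)=e_i$, $\eta_1\wedge\eta_2=s$, and condition 1 of Proposition 1.

*Step 4: condition 2.* Suppose that $\xi[m]=0$. Then $\xi,\xi'\in\mathcal M_{m-1}$, and (15) gives

$$0=\delta L[m-1]=\tau\big(\omega_1e_1^T\xi[m-1]+\omega_2e_2^T\xi'[m-1]\big).$$

The bracket tends to the nonzero number in (18). So $\xi[m]\ne0$ when $(\theta,\delta)$ is close enough to $(0,\delta_0)$.

Let $y$ be either $z^m\xi(1/z)$ or $z^m\xi'(1/z)$. Then $y(0)=\xi[m]\ne0$. Moreover $y$ tends to $zp^\sharp$, where $p^\sharp=z^dp(1/z)$ vanishes nowhere.

By (16), $\omega^Ty/z$ is a polynomial. Its limit $\omega^Tp^\sharp$ is nonzero at the origin, by (18). Hence $y$ has no zero in a fixed small disc about the origin. On the rest of $\mathbb D$ it has no zero by uniform convergence. This proves condition 2.

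*Step 5: uniformity.* For each $\delta_0$, we can now choose one $\theta>0$ that gives the required solution in $\mathcal O$ for all positive $\delta$ near $\delta_0$. Finitely many such neighborhoods cover $[0,1]$. Let $c$ be the smallest of the corresponding values of $\theta$. ∎

## Appendix IV. Proof of Theorem 2

Move the $\lambda_j$ slightly, preserving conjugation, so that they are nonzero and the points $z_j=1/(\sqrt\gamma\lambda_j)$ avoid the zeros of $a$. If $S\ne0$, let them also avoid the zeros of $SGe_1$ and $SGe_2$. By controllability, neither of these rational vectors vanishes identically.

Proposition 2 gives a seed $p$ such that $s_p$ has zeros $\zeta_j$ as close to the $z_j$ as we wish. In particular, we may take them to avoid the same points. Apply Propositions 3 and 1 with a small bounded neighborhood $\mathcal O$.

1) By (8), each zero $\zeta$ of $s$ gives an eigenvalue $1/(\sqrt\gamma\zeta)$ of $F$. If $\mathcal O$ is small, $s$ has a zero near each $\zeta_j$.

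2) By (7)–(9), from a zero input history,

$$S\hat x=\left(S+\frac{SG\,\big(\xi\kappa(\pi)-\pi\kappa(\xi)\big)}{\tau v_1v_2\,s}\right)(I-z\sqrt\gamma A)^{-1}x_0. \tag{19}$$

Extend $\kappa$ complex linearly. At $(\xi,\pi)=(zp,p)$, the value of the numerator at $\zeta_j$ is the outer product

$$(SGp)(\zeta_j)\cdot\kappa\big((\zeta_j-z)p\big).$$

The second factor is nonzero by (F4). Indeed, $a$ is nonconstant, $a(\zeta_j)\ne0$, and the entries of $p$ are coprime, so $a$ does not divide $(\zeta_j-z)p$.

Suppose that the first factor is zero. Since $S_1,S_2\succeq0$, both $(S_iGp)(\zeta_j)$ then vanish. By (S2), $p^*\Phi_ip=p^*\Phi p$, which vanishes at $\zeta_j$. Hence

$$p(1/\zeta_j)^T\Phi_i(0)\,p(\zeta_j)=0,\qquad i=1,2.$$

As $p(1/\zeta_j)\ne0$, the vectors $\Phi_1(0)p(\zeta_j)$ and $\Phi_2(0)p(\zeta_j)$ are dependent. The positive diagonal matrices $\Phi_1(0)$ and $\Phi_2(0)$ are not proportional, because their difference is indefinite. So $p(\zeta_j)$ is a nonzero multiple of $e_1$ or $e_2$. Then $SGe_1$ or $SGe_2$ vanishes at $\zeta_j$, which was excluded.

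For small $\mathcal O$, the numerator in (19) is therefore nonzero at a zero $\zeta$ of $s$ near $\zeta_j$. For all real $x_0$ outside a proper subspace, $S\hat x$ has a pole at $\zeta$. The Cauchy–Hadamard formula gives

$$\limsup_k|Sx_k|^{1/k}\ge\frac1{\sqrt\gamma\,|\zeta|}.$$

Choose $j$ with $|\lambda_j|$ largest.

3) Steer the state from zero to $X$ in $m$ steps, using inputs that depend linearly on $X$ and not on $\delta$. Let $f$ be the transform of these inputs, and use the equilibrium feedback afterwards. By causality, $\hat w=\Pi(Df)$, where $\Pi$ truncates a power series to degrees below $m$.

Let $Y=[\xi\ \pi]$. By (9), $U=YT$ for a constant matrix $T$ with $\det T=1/(\tau v_1v_2)$. Since $T\operatorname{adj}(T)=(\det T)I$,

$$\hat u=\frac Us\,\Pi\!\left(\frac{\operatorname{adj}(U)f}a\right)=\frac1{\tau v_1v_2}\,\frac Ys\,\Pi\!\left(\frac{\operatorname{adj}(Y)f}a\right).$$

For small $\mathcal O$, the quantities $Y$, $1/s$ and $1/(v_1v_2)$ are uniformly bounded on the circle. Thus $|\hat u|\le c'|X|/\tau$ there, with $c'$ independent of $\delta$.

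The total cost for $l$ is the mean of $\hat u^*\Phi\hat u$, and it is at least $\gamma^mJ^K(X)$. Since $\tau\ge c\delta$, we obtain $J^K(X)\le\Lambda\delta^{-2}|X|^2$. ∎
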